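# Sharp Limits of Replay in Distributed Continual Learning with CoCoA

Claude

*Autonomous unpublished manuscript*

**Abstract**—A centralized continual learner for linear regression stops forgetting if it may revisit tasks that have a common solution. We ask whether this remains true when the features are distributed over $K$ nodes that solve their local least-squares problems exactly, as in CoCoA. For Gaussian regressors in high dimension, we show that it does not. We find sharp thresholds that hold for every algorithm built from these local solves, whatever its task order, step sizes, memory or communication pattern.

With $p$ parameters and $T$ tasks of $n<p/K$ samples each, a number of local operations independent of $p$ fits all tasks to any fixed accuracy if $T<p/n-(K-1)$. Beyond this capacity, fitting noisy tasks takes at least order $p$ operations. Each added node therefore costs one task. For noiseless tasks with a common parameter, we also find the exact optimal generalization error. Together, these results identify an interval of task numbers around $p/n$ in which no replay strategy with $o(p)$ local operations removes forgetting. Both thresholds are also obtained for tasks of different sizes and for underparameterized nodes. Inside the interval, cyclic CoCoA with overparameterized nodes diverges exponentially, at a rate that we compute.

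## I. Introduction

A continual learner is trained on one task at a time, and training on a new task may destroy its fit to the earlier ones. The standard remedy for this forgetting is *replay*, that is, returning to old tasks.

In centralized linear regression, replay is known to work. Fitting a task is an orthogonal projection, and forgetting vanishes under cyclic or random repetition whenever the tasks have a common solution [3], [6]. Exact generalization errors are known for a single pass over random tasks [4], [5]. Examples in which repetition fails have been constructed for nonlinear models [7].

Hellkvist, Özçelikkale and Ahlén [1], [2] introduced the distributed version of the problem. The features are split over a network, and each task is learned with CoCoA [8]. They computed the generalization error after one pass, and gave conditions under which it vanishes on an infinite stream of fresh, noiseless tasks with a common parameter [1]. They studied replay through simulations. In [2], they observed slow convergence, and sometimes divergence, when the total number of samples is close to the number of parameters. It has remained unknown when replay succeeds, and whether a better way of using the local solvers would remove the failures.

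We answer both questions for Gaussian regressors in the proportional regime. **Our contributions are as follows:**

- We determine the replay capacity. Each task has an explicit cost $c_t$. If the costs sum to less than one, a dimension-free number of local operations fits all tasks. If they sum to more than one, every algorithm needs $\Omega(p)$ operations to bring its training error below a fixed fraction of its generalization error (Theorem 1).
- We determine the optimal generalization error for noiseless tasks with a common parameter. It equals $(1-\sum_t d_t)_+$ for explicit gains $d_t$, and improving on it takes $\Omega(p)$ operations (Theorem 2).
- For $K\ge2$ we have $d_t<n_t/p<c_t$. The interpolation threshold therefore widens into a window, in which the cost of removing forgetting is $\Theta(p)$ operations instead of $O(1)$ (Corollary 1).
- We compute the exact rate of cyclic CoCoA with overparameterized nodes. It attains the capacity to within a quarter of a task, and it diverges throughout the window (Theorem 3).

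Existing round lower bounds for distributed optimization [9], [10] concern worst-case objectives and grow with the condition number. Our bounds hold for typical problems, including well-conditioned ones. Closer in spirit are the linear lower bounds for solving linear systems without the transpose [11], [12]. A local pseudoinverse is a partial substitute for the transpose, and we determine exactly how far it goes. Convergence conditions for Kaczmarz iterations with a mismatched adjoint appear in [13]. Exact optimal errors for first-order methods that use the transpose and a bounded number of iterations appear in [14].

Our proofs borrow the conditioning of Haar matrices [15] and the reduction of adaptive algorithms to span algorithms by rotation invariance [16]. The optimal algorithms use extrinsic messages, as in approximate message passing [15], [17]. The main new step assigns each direction explored by an algorithm to the task and node that produced it. This yields inequalities for the final subspaces, so that approximation errors do not accumulate over a linear number of steps.

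Section II states the problem and Section III gives the results. Section IV evaluates the formulas, and Sections V and VI discuss their scope. The proofs are in the Appendix.

**Notation:** $A^+$ is the Moore–Penrose pseudoinverse, $P_{\mathcal Z}$ is the orthogonal projection onto a subspace $\mathcal Z$, and $(x)_+=\max(x,0)$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. In the lower bounds, this convergence is uniform over algorithms.

## II. Problem Statement

### A. Definition of a Task

Task $t\in\{1,\dots,T\}$ consists of $A_t\in\mathbb R^{n_t\times p}$ and
$$y_t=A_tw_t^*+\nu_t,\qquad \nu_t\sim\mathcal N(0,\sigma_t^2I). \tag{1}$$
Node $k\in\{1,\dots,K\}$ holds $p_k$ columns $A_{t,[k]}$ of $A_t$, and the corresponding block $\hat w_{[k]}$ of the estimate. We write $N=\sum_tn_t$.

**Assumption 1.** The regressor entries are i.i.d. standard Gaussian. The noise vectors are independent of each other and of the regressors.

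**Assumption 2.** The numbers $K$, $T$, $\sigma_t$ and the positive ratios $n_t/p$, $p_k/p$ are fixed as $p\to\infty$. Each task has one of two types:

- **(O)**, locally overparameterized: $n_t<p_k$ for all $k$.
- **(U)**, locally underparameterized: $p_k=p/K$ for all $k$, and $p/K<n_t<p$.

### B. Performance Metrics

As in [1], we use the training error and the generalization error over all tasks,
$$f_T(\hat w)=\frac1T\sum_t\frac{\|A_t\hat w-y_t\|^2}{2n_t},\qquad g_T(\hat w)=\frac1T\sum_t\big(\|\hat w-w_t^*\|^2+\sigma_t^2\big). \tag{2}$$
The training error $f_T$ measures forgetting.

### C. Distributed Continual Learning with Replay

One CoCoA iteration on task $t$ is [1]
$$\hat w_{[k]}\leftarrow\hat w_{[k]}+\tfrac1KA_{t,[k]}^+(y_t-A_t\hat w),\qquad k=1,\dots,K. \tag{3}$$
It accesses the regressors through two operations. We consider every algorithm that can be built from them.

**Definition 1.** A *local-solve algorithm* with $L$ calls receives $y_1,\dots,y_T$, makes at most $L$ calls, and outputs $\hat w$. Each call is either a *prediction* $x\mapsto A_{t,[k]}x$ or a *solve* $v\mapsto A_{t,[k]}^+v$. The task, node and argument of each call, and the output, are arbitrary measurable, possibly randomized, functions of everything seen earlier.

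The class contains CoCoA with any number of inner iterations and any task order, including random and greedy orders. It also allows step sizes, momentum, model averaging, Krylov acceleration and nonlinear post-processing. Memory and communication are unrestricted.

**Remark 1.** The class contains every coordinate-free linear rule that fits a task in one round. Suppose that node $k$ applies a matrix $B_k(A_{t,[k]})$ to the residual, that $B_k(AO)=O^\top B_k(A)$ for orthogonal $O$, and that $\sum_kA_{t,[k]}B_k=I$ almost surely. Independent random matrices with a constant sum are constant, so $A_{t,[k]}B_k=C_k$ is deterministic. Choosing the $O$ that negates $\ker A$ and fixes the row space shows that $B_k$ maps into the row space. Hence $B_k=A_{t,[k]}^+C_k$.

### D. A Benchmark: Offline and Centralized Solution

The minimum-norm least-squares solution for all $N$ samples has zero training error when $N\le p$. For noiseless tasks with a common unit-norm parameter, its generalization error tends to $(1-N/p)_+$. Thus task $t$ uses a fraction $n_t/p$ of the capacity, and reveals the same fraction of the parameter.

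## III. Forgetting and Generalization under Replay

### A. Preliminaries

Let
$$r_{t,k}=\frac{n_t}{p_k},\qquad\gamma_{t,k}=\frac{\min(r_{t,k},1)}{|1-r_{t,k}|}. \tag{4}$$
We define the *cost* of task $t$ as
$$c_t=\frac{n_t}{p-(K-1)n_t}\ \ \text{(O)},\qquad c_t=\frac{n_t^2}{n_t^2+(n_t-p/K)(p-n_t)}\ \ \text{(U)}. \tag{5}$$
When $p_k=p/K$ for all $k$, we define its *gain* as
$$d_t=\frac{n_t(p-Kn_t)}{p(p-n_t)}\ \ \text{(O)},\qquad d_t=\frac{Kn_t-p}{(K-1)p}\ \ \text{(U)}. \tag{6}$$
Put $C=\sum_tc_t$ and $D=\sum_td_t$. For $K=1$, both equal $N/p$. For $K\ge2$, we have $D<N/p<C$.

### B. Training Error

Our main result identifies $C=1$ as the capacity.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the $w_t^*$ be deterministic with bounded norms.*

*(a) If $C<1$, then for every $\eta\in(0,1/2)$ some local-solve algorithm with $O(\log^2(1/\eta))$ calls has $f_T(\hat w)\le\eta$ w.h.p. If all tasks have type (O), then $O(\log(1/\eta))$ calls suffice.*

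*(b) If $C>1$, there are $\delta,\kappa>0$ such that every local-solve algorithm with at most $\delta p$ calls satisfies*
$$f_T(\hat w)\ge\kappa\,g_T(\hat w)\quad\text{w.h.p.}$$
*This holds uniformly in the $w_t^*$, even if they are given to the algorithm.*

Proof: See Appendix B.

Above capacity, an algorithm can fit the tasks only to the extent that it generalizes on them. If one task is noisy, or two parameter vectors stay a fixed distance apart, then $g_T$ is bounded below and so is the forgetting. This includes cases with $N<p$, in which an exact fit exists. For type (O), the capacity depends on the number of nodes but not on how the features are divided among them.

### C. Generalization Error

Theorem 1 leaves one way to avoid forgetting above capacity, which is to recover a common parameter. The next result determines when this is possible.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $K\ge2$, $p_k=p/K$ and $\sigma_t=0$. Let all tasks share $w^*\sim\mathcal N(0,I/p)$, independent of the regressors. Fix $\eta>0$.*

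*(a) Some local-solve algorithm, with a number of calls independent of $p$, has $g_T(\hat w)\le(1-D)_++\eta$ w.h.p.*

*(b) There is $\delta>0$ such that every local-solve algorithm with at most $\delta p$ calls has $g_T(\hat w)\ge1-D-\eta$ w.h.p.*

Proof: See Appendix C.

**Corollary 1.** *Consider the setting of Theorem 2. If $C<1$ or $D\ge1$, every fixed training error $\eta>0$ is reached w.h.p. with a number of calls independent of $p$. If*
$$D<1<C,$$
*then for every sufficiently small fixed $\eta$, $\Theta(p)$ calls are necessary and sufficient.*

Proof: Combine Theorem 2 with Theorem 1, applied conditionally on $w^*$, and use $f_T=O(g_T)$ w.h.p. For sufficiency in the last case, $Tp$ predictions reveal all regressors. ∎

### D. Special Case of Equal Dimensions

Let $n_t=n$, $p_k=p/K$ and $r=Kn/p$, and drop the indices of $c_t$, $d_t$ and $\gamma_{t,k}$. The window $D<1<C$ is $1/c<T<1/d$, that is,
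$$\begin{aligned}\frac pn-(K-1)&<T<\frac pn+\frac{K-1}{1-r}&&\text{for }r<1,\\ 1+\Big(\frac pn-1\Big)\frac{r-1}r&<T<1+\Big(\frac pn-1\Big)\frac r{r-1}&&\text{for }1<r<K.\end{aligned} \tag{7}$$

We next describe what CoCoA itself does. For $r<1$, let $q=n/p$ and
$$h=1-2q+\frac{r+(K-1)\gamma}{K^2},\qquad\mu=\frac h{(1-q)^2}-1.$$
Here $h$ is the limit of the factor by which a fresh task multiplies the generalization error in [1]. For $T\ge2$, define $\zeta>0$ and $\varrho$ by
$$\mu\sum_{j=1}^{T-1}\zeta^{2j}=1,\qquad\varrho=\frac{1-q+q\zeta^T}\zeta. \tag{8}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with equal dimensions, $r<1$ and $K,T\ge2$. Let the tasks be noiseless with a common deterministic unit-norm parameter. Start from zero and apply (3) in the order $1,\dots,T,1,\dots,T,\dots$. For each fixed $\ell$, the training error after $\ell$ updates converges in probability to a number $F_\ell$, and*
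$$F_\ell=\Theta\big(\ell^{-1/2}\varrho^{2\ell}\big)\quad\text{as }\ell\to\infty.$$
*Moreover, $\varrho<1$ if $T<1/c-1/4$, and $\varrho>1$ if $1/c<T<1/d$.*

Proof: See Appendix D.

For $r<1$, one iteration fits the current task exactly. The theorem therefore covers any number of inner iterations.

### E. Comparison with Gradient Steps

Suppose that the nodes apply $A_{t,[k]}^\top$ in place of $A_{t,[k]}^+$. One pass over the tasks then gives the gradient of the total loss. For $N\ne p$, the nonzero singular values of the stacked regressor matrix have bounded ratio w.h.p. [19]. Hence gradient descent reaches training error $\eta$ in $O(\log(1/\eta))$ passes whenever an exact fit exists.

Inside the window, apart from $N=p$, exact local solves thus need order $p$ times more calls than gradient steps, however the solves are used.

## IV. Numerical Results

The values in this section are evaluations of (7) and (8) for $p/n=32$. They are not simulations.

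| $K$ | 1 | 2 | 8 | 16 | 24 | 64 | 256 |
|---|---|---|---|---|---|---|---|
| Capacity $1/c$ | 32 | 31 | 25 | 17 | 9 | 16.5 | 28.1 |
| Recovery threshold $1/d$ | 32 | 33.1 | 41.3 | 62 | 124 | 63 | 36.4 |

As $K$ approaches $p/n$, the capacity falls toward one task and the recovery threshold grows. For larger networks, the window narrows again.

**Example 1.** For $K=16$ we have $h=511/512<1$, so a stream of fresh tasks drives the error to zero. Nevertheless, cyclic replay diverges for every $T$ from 18 to 61. For $T=40$, each pass eventually multiplies the training error by about $\varrho^{80}\approx1.65$.

## V. Discussions

The trade-off between local computation and communication is raised as a research direction in [1]. Our results show that solving the local problems exactly has a cost that scheduling and acceleration cannot recover. To close the window, the local operation itself must change. By Remark 1, a coordinate-free linear rule must then give up fitting each task in one round.

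The lower bounds concern Definition 1, and do not cover regularized or inexact local solvers. We have not treated correlated features or the boundary cases $C=1$ and $n_t=p_k$. Theorem 3 takes $p\to\infty$ before $\ell\to\infty$, whereas the lower bounds allow the number of calls to grow linearly with $p$.

## VI. Conclusions

We have determined when replay can remove forgetting in distributed continual linear regression with exact local solves and Gaussian regressors. The dimension count $N/p$ of the centralized problem splits into two additive quantities, a cost $C$ that governs fitting and a gain $D$ that governs generalization. When $D<1<C$, every algorithm built from the local solves needs a number of operations linear in the dimension.

## Appendix

### A. Preliminaries

Write $a_t=A_t/\sqrt{n_t}$, $a_{t,k}=A_{t,[k]}/\sqrt{n_t}$ and $\bar y_t=y_t/\sqrt{n_t}$. When a task is fixed we omit $t$, and we write $x_k$ for block $k$ of $x\in\mathbb R^p$.

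We use two standard facts.

- By the Bai–Yin and Marchenko–Pastur theorems [19], these matrices and their pseudoinverses have bounded norms w.h.p. Also, $\operatorname{tr}(a_k^\top a_k)/p_k\to1$ and $\operatorname{tr}(a_k^{+\top}a_k^+)/n\to\gamma_k$ in probability.
- **(H)** Suppose that a Haar orthogonal matrix, or its transpose, is evaluated on adaptively chosen vectors. Given the results, it is a uniformly random isometry between the orthogonal complements of the two subspaces matched so far [15].

Let $\mathcal W_k=\operatorname{span}_t\{w_{t,[k]}^*\}$ in Theorem 1, and $\mathcal W_k=\{0\}$ in Theorem 2. Let $\mathcal G_k\subset\mathbb R^{p_k}$ and $\mathcal G_t'\subset\mathbb R^{n_t}$ each be spanned by $L+1$ standard Gaussian vectors, all independent of each other and of the data.

**Lemma 1.** *Without changing the joint law of $(f_T,g_T)$, we may assume the following. Prediction arguments at node $k$, and the output block $\hat w_k$, lie in the span of $\mathcal W_k$, $\mathcal G_k$ and earlier solve answers at node $k$. Solve arguments for task $t$ lie in the span of $y_t$, $\mathcal G_t'$ and earlier prediction answers for task $t$.*

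Proof: Take independent Haar matrices $U_t$ and $O_k$, where $O_k$ fixes $\mathcal W_k$ pointwise. The data $(U_tA_{t,[k]}O_k^\top,\ O_kw_{t,[k]}^*,\ U_t\nu_t)$ have the original law. Run the algorithm on them, using one original call per call, and rotate the output back. The errors are invariant under these rotations.

Sample the rotations only when needed, using (H). If an argument or output has a component outside the matched subspace, its preimage has a uniform direction in the corresponding orthogonal complement. Generate that direction by projecting the next unused Gaussian vector. ∎

**Span processes.** A *span process* starts from a random seed that is independent of the regressors. The seed determines subspaces $\mathcal S_k^0\subset\mathbb R^{p_k}$ and $\mathcal Y_t^0\subset\mathbb R^{n_t}$ with orthonormal bases. The process enlarges them to subspaces $\mathcal S_k$ and $\mathcal Y_t$ as follows.

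- It makes solve calls with arguments in $\mathcal Y_t$, chosen as functions of the seed and earlier answers.
- Every basis vector of $\mathcal S_k$, initial or new, is immediately submitted to the $T$ prediction calls of node $k$.
- Every answer is adjoined to the corresponding subspace. If it enlarges that subspace, Gram–Schmidt gives a new basis vector, labelled by the pair $(t,k)$ that answered.

Between solve calls we therefore have
$$\mathcal Y_t=\mathcal Y_t^0+\sum_ka_{t,k}\mathcal S_k. \tag{9}$$

The *own spaces* $\mathcal S_{t,k}\subset\mathcal S_k$ and $\mathcal Y_{t,k}\subset\mathcal Y_t$ are spanned by the basis vectors labelled $(t,k)$. The *foreign spaces* $\mathcal Z_{t,k}$ and $\mathcal U_{t,k}$ are their orthogonal complements in $\mathcal S_k$ and $\mathcal Y_t$, respectively. Let $\mathcal V_{t,k}$ be the span of the solve arguments at $(t,k)$. Induction over the basis vectors gives
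$$\mathcal S_k=\mathcal Z_{t,k}+a_{t,k}^+\mathcal V_{t,k},\qquad\mathcal Y_t=\mathcal U_{t,k}+a_{t,k}\mathcal S_k. \tag{10}$$

An algorithm as in Lemma 1 is embedded in a span process by putting all randomness other than the regressors in the seed, and taking
$$\mathcal S_k^0=\mathcal G_k+\operatorname{span}_t\{w_{t,[k]}^*\},\qquad \mathcal Y_t^0=\mathcal G_t'+\mathbb R\nu_t.$$
Then $y_t\in\mathcal Y_t$ before the first solve, and the algorithm's predictions are answered by linearity. All subspaces have dimension $O(L+1)$.

**Lemma 2.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If all subspaces of a span process have dimension at most $\delta p$, then w.h.p. the relations*
$$\begin{aligned}\langle az,az'\rangle&\approx\langle z,z'\rangle,&\langle az,u\rangle&\approx0,\\ \langle a^+u,a^+u'\rangle&\approx\gamma\langle u,u'\rangle,&\langle a^+u,z\rangle&\approx0,\\ \langle a^+az,z'\rangle&\approx\min(r,1)\langle z,z'\rangle,\quad&\langle aa^+u,u'\rangle&\approx\min(1/r,1)\langle u,u'\rangle\end{aligned} \tag{11}$$
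*hold with error at most $\epsilon$, for all $(t,k)$ and all unit $z,z'\in\mathcal Z_{t,k}$ and $u,u'\in\mathcal U_{t,k}$. Here $a$, $r$ and $\gamma$ carry the index $(t,k)$.*

Proof: Fix $(t,k)$. Write $a=U\bar aO^\top$, where $U$ and $O$ are Haar, $\bar a$ has the law of $a$, and the three are independent. Condition on $\bar a$, the seed and all other regressor blocks.

Evaluate $O^\top$ or $U^\top$ on each foreign basis vector when it is created. For a solve call at $(t,k)$ with argument $v$, the vector $U^\top v$ is already known. Answering requires only the value of $O$ on the unmatched component of $\bar a^+U^\top v$, and this value spans the new own direction. Prediction calls are symmetric. Thus the matched subspaces are always exactly $\mathcal S_k$ and $\mathcal Y_t$.

Let $v_1,\dots,v_m\in\mathbb R^{p_k}\oplus\mathbb R^{n_t}$ be the images of the foreign basis vectors in order of creation, padded with zeros to length $m=\lfloor2\delta p\rfloor$. The nonzero ones are orthonormal. By (H), each is conditionally uniform on the unit sphere of a subspace of codimension at most $\delta p$ in one of the two summands.

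Let $M$ be a symmetric matrix determined by $\bar a$, with bounded norm and traceless diagonal blocks. For a fixed unit vector $\alpha\in\mathbb R^m$,
$$\sum_{i,j}\alpha_i\alpha_j\langle v_i,Mv_j\rangle=\sum_i\alpha_i^2\langle v_i,Mv_i\rangle+2\sum_i\alpha_i\Big\langle v_i,M\sum_{j<i}\alpha_jv_j\Big\rangle.$$
Each $\langle v_i,Mv_i\rangle$ has conditional mean $O(\delta)$. By concentration on the sphere, all of them are $O(\delta)+o(1)$ w.h.p. The last sum is a martingale whose $i$th increment is conditionally sub-Gaussian with variance proxy $O(\alpha_i^2/p)$. Its absolute value exceeds $\epsilon/8$ with probability $e^{-\Omega(\epsilon^2p)}$.

For small $\delta$, a union bound over a $1/4$-net of size at most $9^m$ shows that the matrix $(\langle v_i,Mv_j\rangle)$ has norm at most $\epsilon/2$ w.h.p. Apply this with one diagonal block equal to the traceless part of $\bar a^\top\bar a$, $\bar a^+\bar a$, $\bar a\bar a^+$ or $\bar a^{+\top}\bar a^+$, and with off-diagonal block $\bar a$ or $\bar a^{+\top}$. This gives (11). ∎

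From now on we work on this event, with $\epsilon$ small. The sign $\approx$ allows an error of $O(\epsilon)$ times the norms of the vectors $z,u$ involved, or times their squares for quadratic expressions. Foreign spaces only grow, so the next two lemmas hold at every time between solve calls.

**Lemma 3.** *Fix a task of type (O). Every $v\in\mathcal Y$ can be written as $v=u_0+\sum_ja_jz_j$ with $u_0\in\mathcal Y^0$ and $z_j\in\mathcal Z_j$. For any such expression,*
$$\|v\|^2\approx\|u_0\|^2+\sum_j\|z_j\|^2,\qquad P_{\mathcal Z_k}a_k^+v\approx r_kz_k, \tag{12}$$
*and $o=a_k^+v-P_{\mathcal Z_k}a_k^+v$ satisfies*
$$\|o\|^2\approx r_k(1-r_k)\|z_k\|^2+\gamma_k\Big(\|u_0\|^2+\sum_{j\ne k}\|z_j\|^2\Big)\approx\gamma_k\|a_ko\|^2. \tag{13}$$
*Every $o\in\mathcal S_{t,k}$ arises in this way from some $v\in\mathcal V_k$.*

Proof: Since $a_ka_k^+=I$, a solve for this task adds nothing to the sum (9). The representation follows by induction over time.

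By (11), $a_jz_j$ is within $\epsilon\|z_j\|$ of $\mathcal Y_{t,j}$. These spaces and $\mathcal Y^0$ are mutually orthogonal. This proves the first part of (12), and shows that $u=v-a_kz_k$ is approximately in $\mathcal U_k$.

Now $a_k^+v=a_k^+a_kz_k+a_k^+u$. Hence (11) gives the second part of (12), and $\|a_k^+v\|^2\approx r_k\|z_k\|^2+\gamma_k\|u\|^2$. Subtracting $r_k^2\|z_k\|^2$ gives the first part of (13). The second part follows from $a_ko\approx(1-r_k)a_kz_k+u$. The last assertion follows from (10). ∎

**Lemma 4.** *Fix a task of type (U), and let $\mathcal U_k'=\mathcal U_k\cap(\mathcal V_k+a_k\mathcal S_k)$.*

*(i) Every $x\in\mathcal S_k$ equals $z+a_k^+u$ for some $z\in\mathcal Z_k$ and $u\in\mathcal U_k'$.*

*(ii) For $z\in\mathcal Z_k$, $u\in\mathcal U_k$ and $x=z+a_k^+u$,*
$$\begin{aligned}P_{\mathcal Z_k}x&\approx z,&\|x-P_{\mathcal Z_k}x\|^2&\approx\|u\|^2/(r-1),\\P_{\mathcal U_k}a_kx&\approx u/r,\quad&\|a_kx-P_{\mathcal U_k}a_kx\|^2&\approx\|z\|^2+\tfrac{r-1}{r^2}\|u\|^2.\end{aligned} \tag{14}$$
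*Furthermore, $\Gamma_k=r\,a_ka_k^+-I$ satisfies*
$$P_{\mathcal U_k}\Gamma_ku\approx0,\qquad\|\Gamma_ku\|^2\approx(r-1)\|u\|^2,\qquad\langle\Gamma_ku,a_kz\rangle\approx0. \tag{15}$$

*(iii) The sum (9) is direct.*

Proof: By (10), a solve argument has the form $u+a_kx'$, with $u\in\mathcal U_k$ and $x'$ in the current $\mathcal S_k$. After the call, $u\in\mathcal U_k'$. Since $a_k^+a_k=I$, the answer is $a_k^+u+x'$, and (i) follows by induction. Part (ii) follows by expanding and using (11).

For (iii), suppose that the prediction of some basis vector of $\mathcal S_k$ fails to enlarge $\mathcal Y$. At that moment, $\mathcal Y$ is spanned by foreign vectors and the images under $a_k$ of earlier basis vectors. Hence $a_kx\in\mathcal U_k$ for some nonzero $x\in\mathcal S_k$. This contradicts (i) and the last relation of (14). ∎

**Processes of bounded length.** If the number of calls is fixed, $\epsilon$ can be arbitrarily small, and $\approx$ means equality up to an error that vanishes in probability. In this case we call a bounded vector *own* for $t$ if its distance to $\bigoplus_k\mathcal S_{t,k}$ vanishes, and *foreign* for $t$ if its distance to $\bigoplus_k\mathcal Z_{t,k}$ vanishes.

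A vector of the process with vanishing foreign projection is own. Own vectors of one task are foreign for all other tasks. They are asymptotically orthogonal to the initial spaces and to own vectors of other tasks. The same statements hold for the nodes within $\mathcal Y_t$.

### B. Proof of Theorem 1

**Part (b).** Apply Lemma 1, and let $s_t=\sum_k\|P_{\mathcal S_{t,k}}\hat w_k\|^2$. The own spaces are orthogonal to each other and to all true parameters. Therefore
$$\sum_{t'}s_{t'}\le\|\hat w-w_t^*\|^2\quad\text{for every }t.$$
Choose $t$ with $s_t\le(c_t/C)\sum_{t'}s_{t'}$. Put $e=\hat w-w_t^*$ and $\rho=a_t\hat w-\bar y_t$, and write $s_t=\theta\|e\|^2$ with $\theta\le c_t/C$. We claim that
$$\|\rho\|\ge\Big(\sqrt{1-b\theta}-\sqrt{(1/c_t-b)\theta}-O(\sqrt\epsilon)\Big)\|e\|, \tag{16}$$
where $b=1$ for type (O) and $b=1-(1-1/r)^2$ for type (U).

*Type (O).* Split $e_k=z_k+o_k$ into its foreign and own parts, so that $\sum_k\|o_k\|^2=s_t$. The noise lies in $\mathcal Y^0$. By (12) and (13),
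$$\|\rho\|\ge\sqrt{\|e\|^2-s_t}-\sum_k\gamma_k^{-1/2}\|o_k\|-O(\epsilon)\|e\|.$$
Since $\sum_k1/\gamma_k=(p-Kn_t)/n_t=1/c_t-1$, Cauchy–Schwarz gives (16).

*Type (U).* Let $\varphi=\sum_kP_{\mathcal Y_{t,k}}a_ke_k$ and $F^2=\sum_k\|P_{\mathcal U_k}a_ke_k\|^2$. The vector $\varphi$ is orthogonal to the noise, and $\sum_k\|P_{\mathcal U_k}\varphi\|^2=(K-1)\|\varphi\|^2$. Hence
$$\langle\rho,\varphi\rangle=\|\varphi\|^2+\sum_k\langle P_{\mathcal U_k}a_ke_k,P_{\mathcal U_k}\varphi\rangle\ge\|\varphi\|^2-\sqrt{K-1}\,F\|\varphi\|.$$
Thus $\|\rho\|\ge\|\varphi\|-\sqrt{K-1}\,F$. By Lemma 4,
$$\|\varphi\|^2\approx\|e\|^2-bs_t,\qquad(K-1)F^2\approx\frac{(K-1)(r-1)}{r^2}s_t=(1/c_t-b)s_t.$$
This proves (16).

The two radicands in (16) are at most one, and differ by $1-\theta/c_t\ge1-1/C$. So $\|\rho\|\ge\frac14(1-1/C)\|e\|$ for small $\epsilon$.

It remains to pass to all tasks. For each fixed pair $(s,t)$, the quantity $\|a_sw_t^*-\bar y_s\|^2$ is $\|w_t^*-w_s^*\|^2+\sigma_s^2$ times a normalized chi-square variable. All these variables exceed $1/4$ w.h.p. Consequently, for every $s$,
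$$\big(\|\hat w-w_s^*\|^2+\sigma_s^2\big)^{1/2}\le\|e\|+2\|a_sw_t^*-\bar y_s\|\le(1+2\|a_s\|)\|e\|+2\|a_s\hat w-\bar y_s\|.$$
The right side is $O(\sqrt{f_T})$, which proves (b).

**Part (a).** For each task and integer $m$, we construct a linear map $M_t$ that uses $O(m)$ calls. It sends every vector $z$ that is foreign for $t$ to an own vector, with
$$\|M_tz\|^2\le\frac{c_t}{1-c_t}\|z\|^2+o(1),\qquad\|a_t(z+M_tz)\|\le e^{-\Omega(m)}\|z\|+o(1). \tag{17}$$

*Type (O).* Let $\lambda_k=(p_k-n_t)/(p-Kn_t)$, and set
$$(M_tz)_k=-\lambda_k\big[a_k^+(a_tz+\gamma_ka_kz_k)-\gamma_kz_k\big].$$
Since $\sum_k\lambda_k=1$, we have $a_tM_t=-a_t$ exactly. Apply Lemma 3 with $z_k$ replaced by $(1+\gamma_k)z_k=z_k/(1-r_k)$. It shows that the bracket is own, with squared norm $\approx\gamma_k\|z\|^2$. Finally, $\sum_k\lambda_k^2\gamma_k=c_t/(1-c_t)$.

*Type (U).* Start with $b_k^0=a_kz_k$. For $i=1,\dots,m$, set
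$$u_k^i=-\frac1{K-1}\sum_{j\ne k}b_j^{i-1},\qquad b_k^i=\Gamma_ku_k^i,$$
and let $(M_tz)_k=r\,a_k^+\sum_iu_k^i$. We have $r\,a_ka_k^+u_k^i=u_k^i+b_k^i$ and $\sum_ku_k^i=-\sum_kb_k^{i-1}$. Telescoping gives $a_t(z+M_tz)=\sum_kb_k^m$.

By (15) and induction, $b_k^i$ is own and $u_k^i$ is foreign for node $k$. With $\vartheta=(r-1)/(K-1)<1$, it follows that
$$\sum_k\|b_k^i\|^2\approx\vartheta^i\|z\|^2,\qquad\sum_k\|u_k^i\|^2\approx\frac{\vartheta^{i-1}}{K-1}\|z\|^2.$$
Also $\langle b_k^i,b_k^{i'}\rangle\approx0$ for $i<i'$. For $i=0$ this is the last part of (15). For $i>0$, polarizing the middle part reduces it to the pair $(i-1,i'-1)$. The $u_k^i$ are therefore asymptotically orthogonal for different $i$. By (14), $M_tz$ is own, and up to $o(1)$ its squared norm is at most
$$\frac{r^2\|z\|^2}{(r-1)(K-1)(1-\vartheta)}=\frac{c_t}{1-c_t}\|z\|^2.$$
This proves (17).

*Initialization.* For one task after another, run $m$ iterations of (3) from zero, and call the results $\xi_t^0$. Each iteration multiplies the residual by $I-\frac1K\sum_ka_ka_k^+$, and
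$$I\succeq\frac1K\sum_ka_ka_k^+\succeq\frac{a_ta_t^\top}{K\|a_t\|^2}\succeq\Omega(1)I.$$
So $\|a_t\xi_t^0-\bar y_t\|=O(e^{-\Omega(m)})$, and $\|\xi_t^0\|$ is bounded uniformly in $m$.

The vector $\xi_t^0$ is foreign for every $s\ne t$. Indeed, own directions of $s$ that are created later are orthogonal to it. Those created earlier are bounded in number, independent of $\xi_t^0$, and orthogonal to $\mathcal W_k$. Their inner products with $\xi_t^0$ vanish, since the law of its $k$th block is invariant under rotations fixing $\mathcal W_k$.

*Iteration.* Define
$$z_t^i=\sum_{s\ne t}\xi_s^i,\qquad\xi_t^{i+1}=M_tz_t^i,\qquad\hat w=\sum_{i=0}^m\sum_t\xi_t^i.$$
Inductively, $z_t^i$ is foreign and $\xi_t^{i+1}$ is own for $t$. For $i\ge1$, orthogonality and (17) give
$$\|\xi_t^{i+1}\|^2\le\frac{c_t}{1-c_t}\sum_{s\ne t}\|\xi_s^i\|^2+o(1).$$
Since $C<1$, we have $(C-c_t)/(1-c_t)\le C$. Hence $\|\xi_t^i\|^2\le\beta c_tC^i+o(1)$, with $\beta$ independent of $i$ and $m$. Finally,
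$$a_t\hat w-\bar y_t=(a_t\xi_t^0-\bar y_t)+\sum_{i<m}a_t(z_t^i+M_tz_t^i)+a_tz_t^m$$
has norm $O(e^{-\Omega(m)})+o(1)$. The algorithm uses $O(m^2)$ calls, or $O(m)$ if all tasks have type (O). Taking $m$ proportional to $\log(1/\eta)$ concludes the proof. ∎

### C. Proof of Theorem 2

For a task of type (O), put $\omega_{kk}=r(1-r)$, $\omega_{kj}=\gamma$ for $j\ne k$, and $\omega=\sum_j\omega_{kj}$. By (6),
$$\frac{d_t}{1-d_t}=\frac{r^2}\omega\ \ \text{(O)},\qquad\frac{d_t}{1-d_t}=\frac{r-1}{K-r}\ \ \text{(U)}. \tag{18}$$

**Part (b).** Apply Lemma 1. Let $\mathcal K_k$ be the span of $\mathcal G_k$ and the solve answers at node $k$. Then $\mathcal S_k=\mathcal K_k+\mathbb Rw_k^*$ and $\hat w_k\in\mathcal K_k$.

As long as $w_k^*\notin\mathcal K_k$ for all $k$, let $\chi_k$ be the linear functional on $\mathcal S_k$ that vanishes on $\mathcal K_k$ and has $\chi_k(w_k^*)=1$. Its later versions extend the earlier ones. Every solve argument for task $t$ lies in $\mathcal Y^0+\mathbb R\bar y_t+\sum_ja_j\mathcal K_j$, and so has the form
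$$v=u_0+\sum_ja_jx_j,\qquad u_0\in\mathcal Y^0,\quad x_j\in\mathcal S_j,\quad\chi_1(x_1)=\dots=\chi_K(x_K). \tag{19}$$
For type (O), we may take $x_j\in\mathcal Z_j$. To see this, use (10) to write $x_j=z_j+a_j^+v_j$, where $v_j$ is a combination of earlier arguments. Then $\chi_j(z_j)=\chi_j(x_j)$ and $a_jx_j=a_jz_j+v_j$, so induction over time applies.

*Step 1: $w_k^*\notin\mathcal K_k$ at all times.* This holds initially, almost surely, and is preserved by any answer outside the current $\mathcal S_k$. It suffices to show that an answer $a_k^+v$ in the current $\mathcal S_k$ already lies in $\mathcal K_k$.

For type (O), (10) gives $a_k^+(v-v')=z\in\mathcal Z_k$ with $v'\in\mathcal V_k$. Then $a_k^+a_kz=z$, which forces $z=0$ by (11).

For type (U), write $v=u+a_kx$ by (10). Then $a_k^+u\in\mathcal S_k$, so Lemma 4(i) gives $a_k^+(u-u')\in\mathcal Z_k$ for some $u'\in\mathcal U_k'$. By (14), $u=u'$. Thus $v=v'+a_kx'$ with $v'\in\mathcal V_k$ and $x'\in\mathcal S_k$, and $a_kx'$ has the form (19). By Lemma 4(iii) and the injectivity of each $a_j$, this representation is unique. Since $K\ge2$, it follows that $\chi_k(x')=0$. Hence $a_k^+v=a_k^+v'+x'\in\mathcal K_k$.

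*Step 2: a bound for each task.* At the final time, identify each functional with the vector that represents it in its domain. Put
$$E=\sum_k\|\chi_k\|^2,\qquad E_t=\sum_k\|P_{\mathcal S_{t,k}}\chi_k\|^2.$$
For a fixed task, let $J_k=\|P_{\mathcal Z_k}\chi_k\|^2$ and $J=\sum_kJ_k=E-E_t$. We show that
$$E_t\le\frac{d_t}{1-d_t}J+O(\epsilon E),\quad\text{or equivalently}\quad E_t\le(d_t+O(\epsilon))E. \tag{20}$$

For type (O), take a unit vector $o\in\mathcal S_{t,k}$. Represent it as in Lemma 3, with $\chi_j(z_j)=\alpha$ for all $j$. Since $\chi_k$ vanishes on solve answers, (12) gives $\chi_k(o)=-r\alpha+O(\epsilon\sqrt E)$. By (13), $\sum_j\omega_{kj}\|z_j\|^2\le1+O(\epsilon)$. Cauchy–Schwarz yields
$$\omega^2\alpha^2=\Big(\sum_j\omega_{kj}\chi_j(z_j)\Big)^2\le(1+O(\epsilon))\sum_j\omega_{kj}J_j.$$
Maximizing over $o$ and summing over $k$ gives $E_t\le r^2J/\omega+O(\epsilon E)$, which is (20).

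For type (U), put $\beta_{kk}=1$ and $\beta_{ki}=-1/(K-1)$ for $i\ne k$. By Lemma 4(iii), we can define functionals on $\mathcal Y$ by
$$\psi_k\Big(u_0+\sum_ia_ix_i\Big)=\sum_i\beta_{ki}\chi_i(x_i).$$
They vanish on $\mathcal Y^0$ and, by (19), on all solve arguments. Writing $u\in\mathcal U_i'$ as $v+a_ix'$ with $v\in\mathcal V_i$ shows that
$$\chi_i(a_i^+u)=\psi_i(u),\qquad\psi_k(u)=\beta_{ki}\psi_i(u). \tag{21}$$
Let $H_k=\|P_{\mathcal U_k}\psi_k\|^2$, $H=\sum_kH_k$ and $\Lambda=E+\sum_k\|\psi_k\|^2$.

By (10) and Lemma 4(i), a unit vector $y\in\mathcal Y_{t,i}$ equals $a_ix-P_{\mathcal U_i}a_ix$, where $x=z+a_i^+u$ with $z\in\mathcal Z_i$ and $u\in\mathcal U_i'$. By (14) and (21),
$$\psi_k(y)=\beta_{ki}\Big[\chi_i(z)+\frac{r-1}r\psi_i(u)\Big]+O(\epsilon\sqrt\Lambda),\qquad\|z\|^2+\frac{r-1}{r^2}\|u\|^2\approx1.$$
Cauchy–Schwarz gives
$$\|P_{\mathcal Y_{t,i}}\psi_k\|^2\le\beta_{ki}^2\big(J_i+(r-1)H_i\big)+O(\epsilon\Lambda). \tag{22}$$
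Summing over the pairs with $i\ne k$ gives $(K-1)H\le J+(r-1)H+O(\epsilon\Lambda)$. Hence
$$H\le\frac J{K-r}+O(\epsilon\Lambda).$$
Summing (22) over all pairs now shows that $\Lambda=O(E)$ for small $\epsilon$.

Finally, write a unit vector $o\in\mathcal S_{t,k}$ as $z+a_k^+u$ with $u\in\mathcal U_k'$. By (14), $\|z\|=O(\epsilon)$ and $\|u\|^2\approx r-1$. By (21), $\chi_k(o)^2\le(r-1)H_k+O(\epsilon E)$. Maximizing over $o$ and summing over $k$ proves (20).

*Step 3: summation.* The subspace $\mathcal G_k$ is independent of $w^*$ and has dimension at most $\delta p+1$. For small $\delta$, w.h.p.,
$$\|P_{\mathcal S_k^0}\chi_k\|^2=\operatorname{dist}(w_k^*,\mathcal G_k)^{-2}\le(1+\epsilon)K.$$
The initial and own spaces decompose $\mathcal S_k$ orthogonally. Thus (20) gives $E\le(1+\epsilon)K^2+(D+O(\epsilon))E$. Since $\operatorname{dist}(w_k^*,\mathcal K_k)=1/\|\chi_k\|$,
$$g_T(\hat w)\ge\sum_k\|\chi_k\|^{-2}\ge\frac{K^2}E\ge1-D-O(\epsilon).$$

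**Part (a).** We construct a linear map $B_t$, using a bounded number of calls, with the following property. For every $e$ that is foreign for $t$, the vector $B_ta_te-e$ is own, and
$$\|B_ta_te-e\|^2\approx\frac{1-d_t'}{d_t'}\|e\|^2, \tag{23}$$
where the constant $d_t'$ is as close to $d_t$ as desired.

For type (O), take $(B_tv)_k=a_k^+v/r$. Lemma 3 and (18) give (23) with $d_t'=d_t$.

For type (U), start from $\hat b_k=0$ and repeat, in parallel over the nodes,
$$v_k=v-\sum_{j\ne k}\hat b_j,\qquad\hat b_k\leftarrow\frac{\Gamma_kv_k}{K-1}.$$
After finitely many steps, return $(B_tv)_k=a_k^+v_k$.

For $v=a_te$, put $b_k=a_ke_k-\hat b_k$ and $u_k=\sum_{j\ne k}b_j$, so that $v_k=a_ke_k+u_k$. Since $d_t=(r-1)/(K-1)$, the update is
$$b_k\leftarrow(1-d_t)a_ke_k-\frac{\Gamma_ku_k}{K-1}.$$
By (15), $b_k$ remains own for node $k$, and $\Sigma=\sum_k\|b_k\|^2$ asymptotically follows $\Sigma\leftarrow(1-d_t)^2\|e\|^2+d_t\Sigma$. This recursion converges to $(1-d_t)\|e\|^2$. The output error has blocks $a_k^+u_k$. It is own, with squared norm $\approx\Sigma/d_t$, which proves (23).

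We now combine the tasks. Maintain deterministic weights $\iota_t$, initially zero, and vectors $m_t$. In each round, compute simultaneously for all tasks
$$\hat w_{-t}=\frac{\sum_{s\ne t}\iota_sm_s}{1+\sum_{s\ne t}\iota_s},\qquad m_t\leftarrow\hat w_{-t}+B_t(\bar y_t-a_t\hat w_{-t}),\qquad\iota_t\leftarrow\frac{d_t'}{1-d_t'}\Big(1+\sum_{s\ne t}\iota_s\Big).$$
By induction, after every round $m_t-w^*$ is own for $t$, with squared norm $\approx1/\iota_t$. Indeed, $w^*-\hat w_{-t}$ is foreign for $t$, its squared norm is $\approx1/(1+\sum_{s\ne t}\iota_s)$ by orthogonality, and (23) applies.

Likewise, the output $\hat w=\sum_t\iota_tm_t/(1+\sum_t\iota_t)$ has squared error $\approx1/(1+\sum_t\iota_t)$. The weights are nondecreasing over rounds. If they are unbounded, this error tends to zero. Otherwise their limits satisfy $\iota_t=d_t'(1+\sum_s\iota_s)$, and the error tends to $1-\sum_td_t'$. ∎

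### D. Proof of Theorem 3

*Expansion in words.* Define $(Q_tz)_k=a_{t,k}^+a_tz/K$. An update on task $t$ multiplies $w^*-\hat w$ by $I-Q_t$. We have $Q_t^2=Q_t$ and $a_tQ_t=a_t$. Hence $R_t=(qI-Q_t)/(1-q)$ satisfies
$$I-Q_t=(1-q)(I+R_t),\qquad(I-Q_t)R_t=q(I+R_t),\qquad a_tR_t=-a_t. \tag{24}$$
By Lemma 3 and polarization, $R_t$ sends foreign vectors to own vectors, and multiplies their inner products by $\omega/(K-r)^2=\mu$.

A *word* $\pi=(\pi_1,\dots,\pi_j)$ is a sequence of tasks with no two equal neighbours. Put $R_\pi=R_{\pi_1}\cdots R_{\pi_j}$. Consider the span process that computes $R_\pi w^*$ for all words up to a fixed length. By induction on the length, these vectors are asymptotically orthogonal, with squared norms $\mu^{|\pi|}$. This is a form of asymptotic freeness [18].

By (24), the error after $\ell$ updates is $\sum_\pi\phi_\ell(\pi)R_\pi w^*$, with the following rule for the coefficients. For every $\pi$ that does not start with $t$, an update on task $t$ replaces both $\phi(\pi)$ and $\phi(t\pi)$ by $(1-q)\phi(\pi)+q\phi(t\pi)$. By (12) and (24), the training error converges to
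$$F_\ell=\frac1{2T}\sum_t\ \sum_{\pi\text{ not starting with }t}\mu^{|\pi|}\big(\phi_\ell(\pi)-\phi_\ell(t\pi)\big)^2. \tag{25}$$

*Reduction to a random walk.* Read the task order backwards from time $\ell$, and extend it periodically. Let $s_\ell(\pi)$ be the length of the shortest prefix that contains $\pi$ as a subsequence. If $t$ is the next task and $\pi$ does not start with $t$, then
$$s_\ell(t\pi)=s_\ell(\pi)+T,\qquad s_{\ell+1}(t\pi)=s_\ell(\pi)+1.$$
If $\pi$ is also nonempty, then $s_{\ell+1}(\pi)=s_\ell(\pi)+1$. Induction gives $\phi_\ell(\pi)=\Phi_\ell(s_\ell(\pi))$, where $\Phi_0$ is the indicator of $0$ and
$$\Phi_{\ell+1}(s)=(1-q)\Phi_\ell\big((s-1)_+\big)+q\,\Phi_\ell\big((s-1)_++T\big).$$

Let $\Delta_\ell(s)=\Phi_\ell(s)-\Phi_\ell(s+1)$. Then $\Delta_0=\Phi_0$, $\Delta_{\ell+1}(0)=0$, and
$$\Delta_{\ell+1}(s)=(1-q)\Delta_\ell(s-1)+q\Delta_\ell(s-1+T)\quad\text{for }s\ge1.$$
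So $\Delta_\ell(s)$ is the probability that a walk from $s$, with steps $-1$ and $T-1$ of probabilities $1-q$ and $q$, first hits zero at time $\ell$. By the hitting time theorem [20], this is $s/\ell$ times the probability of being at zero at time $\ell$. Thus
$$\Delta_\ell(\ell-jT)=\Big(1-\frac{jT}\ell\Big)\binom\ell jq^j(1-q)^{\ell-j},\qquad0\le j\le\ell/T, \tag{26}$$
and all other values are zero.

*Counting words.* Let $W(s)$ be the sum of $\mu^{|\pi|}$ over the words with $s_\ell(\pi)=s$ that do not start with the next task. These words correspond to compositions of $s$ with parts in $\{1,\dots,T-1\}$. Hence $W(s)>0$ for $s\ge0$, and $W(s)=\mu\sum_{j=1}^{T-1}W(s-j)$ for $s\ge T-1$.

By (8), $\zeta^{2s}W(s)$ is then a convex combination of its previous $T-1$ values, so $W(s)=\Theta(\zeta^{-2s})$. The words that start with the next task have total weight $\mu W(s-T)$ if $s\ge T$, and zero otherwise.

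In (25) we always have $s_\ell(\pi)\le s_\ell(t\pi)\le s_\ell(\pi)+T$, with equality on the right when $t$ is the next task. Since $\Delta_\ell\ge0$,
$$F_\ell=\Theta\Big(\sum_s\zeta^{-2s}\Delta_\ell(s)^2\Big)=\Theta\Big(\varrho^{2\ell}\sum_{j\le\ell/T}(1-jT/\ell)^2\Pr[X=j]^2\Big). \tag{27}$$
Here $X$ is binomial with $\ell$ trials and success probability $\tilde q=q\zeta^T/(1-q+q\zeta^T)$.

*The rate.* Direct substitution gives
$$\frac1c-1-\frac1\mu=\frac{(K-1)r(1-r)}{K-1+(1-r)^2}\in\Big(0,\frac14\Big]. \tag{28}$$
In particular, $1/\mu<(1-q)/q$. Applying the arithmetic–geometric mean inequality in (8), we obtain
$$(T-1)\zeta^T\le1/\mu<(1-q)/q. \tag{29}$$
Thus $\tilde q<1/T$. By the local de Moivre–Laplace theorem, the last sum in (27) is $\Theta(\ell^{-1/2})$. This proves the formula for $F_\ell$.

If $T<1/c-1/4$, then (28) gives $(T-1)\mu<1$, so $\zeta>1$. By (29), the function $x\mapsto(1-q+qx^T)/x$ is strictly decreasing on $(0,\zeta]$. It equals one at $x=1$, so $\varrho<1$.

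If $1/c<T<1/d$, then (28) gives $(T-1)\mu>1$, so $\zeta<1$. By (18), $T-1<\omega/r^2=\mu(1-q)^2/q^2$. Cauchy–Schwarz and (8) give
$$\sum_{j=1}^{T-1}\zeta^j\le\sqrt{\frac{T-1}\mu}<\frac{1-q}q.$$
Therefore
$$\varrho-1=\frac{1-\zeta}\zeta\Big(1-q\sum_{j=0}^{T-1}\zeta^j\Big)>0.\qquad∎$$
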